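\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\cross}{\mathrm{cross}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Pessimism in Off-Policy Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy multi-objective optimization uses $n$ logged interactions to choose $K$ policies with a large hypervolume in $m$ objectives. Pessimism guarantees regret $O(\sqrt{C/n})$ against any set whose propensity ratios are at most $C$, for all $C$ at once. We determine how far this guarantee can be improved in the worst case over softmax classes with $d$ parameters and bounded rewards. We treat $2 \le m \le d$, the number of actions, and the confidence level as constants. For $n \ge 12d$, $K \le n^d$, and methods that return policies from the class, we characterize all attainable guarantees, as functions of $C$, up to constant factors. The guarantee of pessimism is unimprovable when $K = O(n^{(m-1)/(2m)})$: any gain at any $C$ is paid for on well-covered sets. Above this threshold it is strictly dominated, by a method that replaces a few pessimistic policies with hedges. When $1 \ll K \ll n^{(m-1)/2}$, no method is minimax optimal at all coverage levels, and we find the exact polynomial price of adapting to coverage.
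\end{abstract}

\section{Introduction}

In \emph{multi-objective optimization (MOO)}, no single decision is best in every objective. A common response is to compute a list of candidates with a large hypervolume and let a human choose from it. \citet{alizadeh24} brought this approach to off-policy learning. They estimate the value of each policy from logged data, subtract a confidence width, and return $K$ policies that maximize the hypervolume of these lower confidence bounds. They prove that the regret is at most twice the total width of the optimal set. So the guarantee improves with how well the logging policy covers that set, and the method does not need to know this coverage.

When one policy is returned, there is little more to ask for. In tabular and linear contextual bandits, a single pessimistic rule is minimax optimal across coverage levels, up to logarithmic factors \citep{rashidinejad21,li22}. We ask whether this remains true for a list.

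To see why it may not, consider a team that sends twenty policies to an online test. The twentieth well-supported trade-off adds little, because it is close to one of the other nineteen. Its slot could go to a policy about which the logs say almost nothing. If that policy is bad, it is discarded, and the hypervolume of the others is unaffected. If it is good, the gain can be large. We call this \emph{hedging}. Hedging is not free, because the list is still compared to the best $K$ policies.

We find the optimal balance between pessimism and hedging. Our setting has rewards in $[0,1]^m$ and softmax policies with $d$ parameters, and the returned policies must belong to the class. We treat $2 \le m \le d$, the number of actions, and the confidence level as constants. Let $R(C)$ be the regret that a method guarantees against all sets with propensity ratios at most $C$. For $H \in [0,K]$ and $D = d-m+1$, let
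\begin{align}
  R_H(C) = \frac{H}{K^{m/(m-1)}} + \min\left\{1,\ \sqrt{\frac{C}{n}},\ \left(\frac{(C/n)^D}{H}\right)^{\frac{1}{d+D}},\ H^{-\frac{1}{d}}\right\}.
  \label{eq:frontier}
\end{align}
Here $H$ is, up to a constant, the number of slots spent on hedging, and $H = 0$ is pessimism.

Our contributions are as follows. First, we give a method that guarantees $O(R_H)$ for any $H$, with no logarithmic factors (Theorem~\ref{thm:upper}). Second, we prove that nothing better is possible. When $n \ge 12d$ and $K \le n^d$, every attainable guarantee is $\Omega(R_H)$ for some $H$, at all $C$ simultaneously (Theorem~\ref{thm:lower}). Third, in the same range, we locate the list size at which pessimism stops being unimprovable. It is $K \asymp n^{(m-1)/(2m)}$, or $n^{1/4}$ for two objectives (Corollary~\ref{cor:threshold}). Finally, we derive the minimax regret at a known coverage level, which eventually decreases polynomially in $K$, and the price of not knowing the level (Corollaries~\ref{cor:minimax} and~\ref{cor:price}).

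\section{Setting}

We recall the model of \citet{alizadeh24} in Section~\ref{sec:model} and formalize coverage-dependent guarantees in Section~\ref{sec:profiles}.

\subsection{Multi-Objective Policy Optimization}
\label{sec:model}

We write $[n] = \{1,\dots,n\}$, $\one$ for the all-ones vector, and $\mathbf{e}_i$ for the $i$-th unit vector. Vectors are compared entry-wise. We fix integers $2 \le m \le d$, a bound $\bar A \ge 2$ on the number of actions, and a failure probability $\delta \in (0,1/4]$. Constants, including those hidden in $O$, $\lesssim$, and $\asymp$, depend only on these four numbers.

An \emph{instance} consists of contexts $x_1,\dots,x_n$, a set $\mathcal{A}$ of at most $\bar A$ actions, a logging policy $\pi_0(a \mid x) > 0$, features $\phi(x,a) \in \mathbb{R}^d$, a parameter set $\Theta \subset \mathbb{R}^d$, and reward distributions $P(\cdot \mid x,a)$ on $[0,1]^m$ with means $r(x,a)$. The policy class $\Pi$ contains the softmax policies
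\begin{align*}
  \pi(a \mid x) \propto \exp[\phi(x,a)^\top \theta]\,, \quad \theta \in \Theta\,,
\end{align*}
and we identify a policy with its parameter. We take $\Theta$ to be finite so that all maxima exist. No bound depends on its size.

The value of policy $\pi$ is $V(\pi) = \frac1n \sum_{t=1}^n \sum_a \pi(a \mid x_t)\, r(x_t,a)$. For $F: \Pi \to [0,1]^m$, policy $\pi$ \emph{dominates} $y \in [0,1]^m$ under $F$ if $y \le F(\pi)$. The \emph{hypervolume} $\vol(S,F)$ is the volume of the points dominated by some $\pi \in S$.

The logged data are $A_t \sim \pi_0(\cdot \mid x_t)$ and $Y_t \sim P(\cdot \mid x_t, A_t)$, drawn independently over $t \in [n]$. A \emph{method} sees the data and all of the instance except the reward distributions. It may be randomized, and it returns $\hat S \subseteq \Pi$ with $|\hat S| \le K$. Its \emph{regret} against a set $S$ is $\vol(S,V) - \vol(\hat S,V)$.

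\subsection{Regret Profiles}
\label{sec:profiles}

We measure coverage by the largest propensity ratio. Let
\begin{align*}
  C_\pi = \max\left\{2,\ \max_{t,a} \frac{\pi(a \mid x_t)}{\pi_0(a \mid x_t)}\right\}, \qquad \Pi_C = \{\pi \in \Pi : C_\pi \le C\}\,.
\end{align*}

\begin{definition}
Fix $n$ and $K$. A method has \emph{profile} $R$, a nondecreasing function on $[2,\infty)$, if the following holds. For every instance, every $C \ge 2$, and every $S \subseteq \Pi_C$ with $|S| \le K$, the regret against $S$ is at most $R(C)$ with probability at least $1-\delta$.
\end{definition}

Up to the confidence parameter, Theorem 2 of \citet{alizadeh24} is a bound of order $KC/\sqrt n$ when the optimal set lies in $\Pi_C$. The same algorithm with a sharper confidence interval has profile $O(R_0)$, where $R_0(C) = \min\{1,\sqrt{C/n}\}$. This is the case $H = 0$ of Theorem~\ref{thm:upper}. We take $R_0$ as the guarantee of pessimism, so that our improvements do not come from slack in an analysis.

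Recall that $D = d-m+1$, and note that $d + D = 2D + m - 1$. We write \eqref{eq:frontier} as $R_H(C) = H K^{-m/(m-1)} + \rho(n/C,H)$, where
\begin{align*}
  \rho(N,H) = \min\left\{1,\ N^{-1/2},\ (H N^D)^{-1/(d+D)},\ H^{-1/d}\right\}
\end{align*}
and $N = n/C$ is the effective sample size. The function $\rho$ is nonincreasing in both arguments, and for $b \ge 1$,
\begin{align}
  \rho(N,H) \le b^{1/d} \rho(N,bH)\,, \qquad \rho(N,H) \le b^{1/2} \rho(bN,H)\,.
  \label{eq:scaling}
\end{align}
If $H \le 1$, then $\rho(N,H) = \min\{1,N^{-1/2}\}$. If $H \ge 1$, then
\begin{align}
  \rho(N,H) =
  \begin{cases}
    N^{-1/2} & N \ge H^{2/(m-1)}\,, \\
    (H N^D)^{-1/(d+D)} & H^{1/d} \le N \le H^{2/(m-1)}\,, \\
    H^{-1/d} & N \le H^{1/d}\,.
  \end{cases}
  \label{eq:regimes}
\end{align}

\section{Off-Policy Estimation}

We use the \emph{inverse propensity score (IPS)} estimator and denote its error by $\xi$,
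\begin{align*}
  \hat V(\pi) = \frac1n \sum_{t=1}^n \frac{\pi(A_t \mid x_t)}{\pi_0(A_t \mid x_t)} Y_t\,, \qquad \xi(\pi) = \hat V(\pi) - V(\pi)\,.
\end{align*}
Pessimism needs a bound on the error itself. Hedging needs a bound on how the error varies among similar policies. Both lemmas in this section are proved in Appendix~\ref{app:estimation}.

\subsection{Pessimistic IPS Estimator}

The width in \citet{alizadeh24} is proportional to the reward noise, and so does not account for the randomness of the logged actions. We use the following one instead.

\begin{lemma}
\label{lem:confidence}
There is a constant $\beta$ such that, with probability at least $1-\delta/2$, $\|\xi(\pi)\|_\infty \le \beta\sqrt{C_\pi/n}$ holds for all $\pi \in \Pi$.
\end{lemma}

Let $L(\pi)$ be $\hat V(\pi) - \beta\sqrt{C_\pi/n}\,\one$ clipped to $[0,1]^m$. On the event in Lemma~\ref{lem:confidence},
\begin{align}
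  V(\pi) - 2\beta\sqrt{C_\pi/n}\,\one \le L(\pi) \le V(\pi) \quad \text{for all } \pi \in \Pi\,.
  \label{eq:lcb}
\end{align}

\subsection{Local Estimation}

We call $C \in \{2,4,8,\dots\}$ \emph{dyadic} and define
\begin{align*}
  \omega_C = \frac{1}{4\bar A n} \sum_{t,a} \min\left\{C\pi_0(a \mid x_t),\ \frac{1}{C\pi_0(a \mid x_t)}\right\}.
\end{align*}
Roughly, $\omega_C$ is the fraction of context-action pairs with propensity near $1/C$. Each minimum sums to at most $4$ over dyadic $C$. Therefore
\begin{align}
  \textstyle \sum_{C \text{ dyadic}} \omega_C \le 1\,.
  \label{eq:omega}
\end{align}
This inequality lets us serve all coverage levels at the cost of one. For $Q \subseteq \Pi$, let $W_Q = \max_{\pi,\pi' \in Q} \|\xi(\pi) - \xi(\pi')\|_\infty$.

\begin{lemma}
\label{lem:cells}
Let $\tau \in (0,1]$.
\begin{enumerate}
\item[(a)] $\Pi$ has a partition into $O(\tau^{-d})$ cells such that $\|V(\pi) - V(\pi')\|_\infty \lesssim \tau$ whenever $\pi$ and $\pi'$ share a cell.
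\item[(b)] For any $C \ge 2$, $\Pi_C$ has such a partition in which every cell $Q$ also satisfies $\E[W_Q^2] \lesssim \tau\omega_C C/n$.
\end{enumerate}
The partitions depend on neither the data nor the reward distributions.
\end{lemma}

Thus two policies in a small cell can be compared much more accurately than either can be evaluated.

\section{Hypervolume Optimization}

Our method frees some slots of the pessimistic solution (Section~\ref{sec:pruning}) and fills them with hedges (Section~\ref{sec:hedging}). The lemmas in this section are proved in Appendix~\ref{app:optimization}.

\subsection{Pruning}
\label{sec:pruning}

We need three elementary facts. The second is the grid argument of \citet{papadimitriou00}. The deletion rule in the third is that of \citet{beume07}.

\begin{lemma}
\label{lem:geometry}
Let $S \subseteq \Pi$ and $F: \Pi \to [0,1]^m$.
\begin{enumerate}
\item[(a)] For $s \ge 0$, the points $y$ such that $S$ dominates $y$ but not $y + s\one$ have volume at most $ms$.
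\item[(b)] Let $g \ge 1$ be an integer, and let each entry of $F': \Pi \to \mathbb{R}^m$ vary by at most $\Delta$ on $S$. Then there is $T \subseteq S$ with $|T| \le g^{m-1}$ such that every $\pi \in S$ has some $\pi' \in T$ with $F'(\pi') \ge F'(\pi) - (\Delta/g)\one$.
\item[(c)] Let $|S| \le K$ and let $k \le K/2$ be an integer. Repeatedly delete the policy whose removal reduces $\vol(S,F)$ the least, until at most $K-k$ remain. The total loss is $O(kK^{-m/(m-1)})$.
\end{enumerate}
\end{lemma}

So a slot costs $O(K^{-m/(m-1)})$. This explains the first term in \eqref{eq:frontier}.

\subsection{Hedging}
\label{sec:hedging}

Given a budget $G \ge 1$, the \emph{hedge} $T_G$ is the union of the following sets.

\textbf{Net.} Apply Lemma~\ref{lem:cells}(a) with $\tau = G^{-1/d}$ and take one policy from each cell.

\textbf{Local fronts.} For each dyadic $C$ such that $N = n/C$ satisfies $G^{1/d} < N < G^{2/(m-1)}$, let
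\begin{align}
  \epsilon_C = (GN^D)^{-1/(d+D)}\,, \qquad \tau_C = \min\{1,\ N\epsilon_C^2/\omega_C\}\,, \qquad g_C = \lceil \tau_C/\epsilon_C \rceil\,.
  \label{eq:hedge}
\end{align}
Partition $\Pi_C$ by Lemma~\ref{lem:cells}(b) with $\tau = \tau_C$. From each cell, take the subset given by Lemma~\ref{lem:geometry}(b) with $F' = \hat V$ and $g = g_C$.

In words, we approximate the estimated Pareto front separately in every cell. We never compare policies in different cells, because those comparisons are too noisy.

\begin{lemma}
\label{lem:hedge}
There is a constant $c_1 \ge 1$ such that $|T_G| \le c_1 G$. For every $S \subseteq \Pi$, we have $\vol(S,V) - \vol(T_G,V) \lesssim G^{-1/d}$. If $C$ is one of the levels in \eqref{eq:hedge} and $S \subseteq \Pi_C$, then $\vol(S,V) - \vol(T_G,V) \lesssim \epsilon_C$ with probability at least $1-\delta/2$.
\end{lemma}

\subsection{Hedged Pessimism}
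\label{sec:method}

The method has one parameter $H \in [0,K]$.
\begin{enumerate}
\item Compute $\tilde S \in \arg\max_{|S| \le K} \vol(S,L)$, as in \citet{alizadeh24}.
\item Let $G = H/(2c_1)$. Set $T = T_G$ if $G \ge 1$ and $T = \emptyset$ otherwise. Then $|T| \le H/2 \le K/2$.
\item Prune $\tilde S$ by Lemma~\ref{lem:geometry}(c) with $F = L$ and $k = |T|$. Return the union of the result and $T$.
\end{enumerate}

\section{Analysis}

We bound the regret of hedged pessimism in Section~\ref{sec:upper}, prove the matching lower bound in Section~\ref{sec:lower}, and draw consequences in Section~\ref{sec:discussion}.

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For all $n, K \ge 1$ and $H \in [0,K]$, hedged pessimism has profile $O(R_H)$.
\end{theorem}
\begin{proof}
By \eqref{eq:scaling}, we may round $C$ up to a dyadic value. Let $N = n/C$ and $S \subseteq \Pi_C$ with $|S| \le K$. With probability at least $1-\delta/2$, \eqref{eq:lcb} holds. Then Lemma~\ref{lem:geometry}(c), the optimality of $\tilde S$, and Lemma~\ref{lem:geometry}(a) give
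\begin{align*}
  \vol(\hat S,V) \ge \vol(\hat S,L)
  &\ge \vol(S,L) - O(HK^{-m/(m-1)}) \\
  &\ge \vol(S,V) - 2m\beta N^{-1/2} - O(HK^{-m/(m-1)})\,.
\end{align*}
The regret is also at most $1$. If $G < 1$, or if $G \ge 1$ and $N \ge G^{2/(m-1)}$, this bounds it by a constant times $HK^{-m/(m-1)} + \rho(N,G)$. In the other two regimes of \eqref{eq:regimes}, we use $T_G \subseteq \hat S$, and Lemma~\ref{lem:hedge} bounds the regret by $O(\rho(N,G))$. Finally, $\rho(N,G) \lesssim \rho(N,H)$ by \eqref{eq:scaling}.
\end{proof}

If step 1 uses an $\alpha$-approximate oracle, the same proof gives $\vol(\hat S,V) \ge \alpha\,\vol(S,V) - O(R_H(C))$.

\subsection{Lower Bound}
\label{sec:lower}

The next theorem says that the regret tolerated on well-covered sets determines how much any method can hedge.

\begin{theorem}
\label{thm:lower}
Let $n \ge 12d$ and $K \le n^d$. Suppose that some method has profile $R$, and let
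\begin{align*}
  H = \min\{K,\ R(2)\,K^{m/(m-1)}\}\,.
\end{align*}
Then $R(C) \gtrsim R_H(C)$ for all $C \ge 2$.
\end{theorem}

The hard instance has $K$ well-covered policies that form a flat Pareto front. Each has $J^D$ poorly covered variants. In a null environment all variants are bad, so each returned variant wastes a slot. In each of $J^D$ alternative environments, one variant of the whole front is better, and the data do not reveal which.

\textbf{Parameters.} Fix $C \ge 2$, and let $N = n/C$ and $\rho = \rho(N,H)$. For a constant $c_0 \le 1/(256D)$ chosen later, set
\begin{align*}
  \eta = c_0\rho\,, \qquad J_0 = \max\{1,\ (H\rho^{m-1})^{1/D}\}\,, \qquad J = \lceil J_0/(4D) \rceil \le J_0\,.
\end{align*}
The inequality $\rho \le H^{-1/d}$ gives both $H\rho^{m-1} \le \rho^{-D}$ and $H\rho^{m-1} \le H^{D/d} \le n^D$. The inequality $\rho \le (HN^D)^{-1/(d+D)}$ gives $H\rho^{m-1} \le (N\rho^2)^{-D}$. Since also $\rho \le \min\{1,N^{-1/2}\}$, we get $J_0 \le \min\{1/\rho,\ 1/(N\rho^2),\ n\}$. Therefore
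\begin{align}
  J\eta \le c_0\,, \qquad JN\eta^2 \le c_0^2\,, \qquad 2D(J+2) \le n/2 + 6D \le n\,.
  \label{eq:parameters}
\end{align}

\textbf{Contexts.} There are two actions, $0$ and $1$, and $\phi(x,0) = 0$ for all $x$. Let $B$ be large. The contexts are of three kinds.
\begin{itemize}
\item \emph{Front context} $i \in [m-1]$ appears $\kappa n = \lfloor n/(4m) \rfloor$ times, so $1/(8m) \le \kappa \le 1/(4m)$. It has $\phi(x,1) = \mathbf{e}_i$ and uniform logging. Action $1$ earns $\mathbf{e}_i$ and action $0$ earns $\mathbf{e}_m$.
\item \emph{Search context} $(j,l)$, for $j \in [D]$ and $l \in \{0,\dots,J+1\}$, appears $\mu n = \lfloor n/(2D(J+2)) \rfloor$ times, so $\mu \ge 1/(12DJ)$. It has $\phi(x,1) = B^{-l}\mathbf{e}_{m-1+j}$ and $\pi_0(1 \mid x) = 1/C$. The reward is $\one$ on a success and $0$ otherwise.
\item The remaining contexts, at least $n/4$ of them, have zero features, uniform logging, and reward $\one$.
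\end{itemize}

\textbf{Environments.} Let $\gamma = 4\eta/\mu$. By \eqref{eq:parameters}, $\gamma \le 48Dc_0 \le 1/2$. In the \emph{null environment}, action $1$ in context $(j,0)$ succeeds with probability $1/2 - \gamma(2D-1)/(4D)$, and all other success probabilities are $1/2$. \emph{Environment} $w \in [J]^D$ differs as follows. For each $j$, action $1$ succeeds with probability $1/2+\gamma$ in context $(j,w_j)$ and with probability $1/2-\gamma$ in context $(j,w_j+1)$.

Let $P_0$ and $P_w$ be the laws of the data and of the randomness of the method. The Kullback--Leibler divergence of a Bernoulli with mean $1/2 \pm \gamma$ from a fair one is at most $4\gamma^2$. Hence
\begin{align*}
  \mathrm{KL}(P_w \,\|\, P_0) \le 2D\mu n \cdot \frac{4\gamma^2}{C} = \frac{128DN\eta^2}{\mu} \le 1536D^2c_0^2 \le \frac{1}{32}\,.
\end{align*}
By Pinsker's inequality,
\begin{align}
  |P_w(E) - P_0(E)| \le 1/8 \quad \text{for every event } E\,.
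  \label{eq:tv}
\end{align}

\textbf{Policies.} Let $g = \lceil K^{1/(m-1)} \rceil$ and fix $U \subseteq [g]^{m-1}$ with $|U| = K$. Every policy has a \emph{front index} $u \in U$. Its first $m-1$ parameters are set so that it takes action $1$ in front context $i$ with probability $u_i/(g+1)$. For each $u$, the class contains:
\begin{itemize}
\item One \emph{safe} policy, whose last $D$ parameters are $-B^{J+2}$.
\item One \emph{risky} policy for each \emph{search index} $v \in [J]^D$, with $\theta_{m-1+j} = B^{v_j+1/2}$ for $j \in [D]$.
\end{itemize}
As $B \to \infty$, the probability of action $1$ in context $(j,l)$ tends to $0$ for a safe policy. For a risky policy, it tends to $1$ if $l \le v_j$ and to $1/2$ otherwise. All policies lie in $\Pi_C$, and the safe ones lie in $\Pi_2$ when $B$ is large.

\textbf{Values.} In the limit, a policy with front index $u$ has value
\begin{align*}
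  p + h\left(u_1,\dots,u_{m-1},\ -\textstyle\sum_{i} u_i\right) + s\one\,, \qquad h = \frac{\kappa}{g+1} \ge \frac{K^{-1/(m-1)}}{24m}\,,
\end{align*}
where $p$ is a fixed vector and $s$ is a \emph{shift}. Safe policies have shift $0$. The contexts $(j,0)$ give every risky policy the shift $-(2D-1)\eta$. In environment $w$, the contexts $(j,w_j)$ and $(j,w_j+1)$ add $\mu\gamma/2 = 2\eta$ if $v_j = w_j$, and nothing otherwise. So in environment $w$, the shift is $\eta$ if $v = w$ and at most $-\eta$ for every other $v$.

We call a policy \emph{best} if it is safe in the null environment, or has search index $w$ in environment $w$. In every environment, there is one best policy for each $u$, all of them have the same shift, and all other shifts are lower by at least $\eta$. Let $S_*$ be the set of the $K$ best policies.

\begin{lemma}
\label{lem:loss}
Suppose that $\hat S$ contains exactly $k$ best policies. Under the limiting values, its regret against $S_*$ is
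\begin{enumerate}
\item[(a)] at least $(K-k)\,h^{m-1}\min\{h,\eta\}$, and
\item[(b)] at least $Kh^{m-1}\eta - k(m\eta)^m$ if $\eta \ge h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q(u)$ be the value of the best policy with front index $u$. These vectors have a common sum of entries $\Sigma$. Every value is at most some $q(u)$, so the regret is the volume dominated by $S_*$ and not by $\hat S$. For $z \le 1/8$, consider the columns
\begin{align*}
  Q_u(z) = \prod_{i<m} \big(q_i(u)-h,\ q_i(u)\big] \times \big(q_m(u)-z,\ q_m(u)\big]\,, \quad u \in U\,.
\end{align*}
They are disjoint and dominated by $S_*$. They lie in $[0,1]^m$, because $h \le 1/8$ and all values are at least $1/4$.

For (a), take $z = \min\{h,\eta\}$. If $u' \ne u$, then $(q(u')-q(u))/h$ is a nonzero integer vector that sums to zero, so one of its entries is at most $-1$. Hence no policy with front index $u'$ dominates a point of $Q_u(z)$. Neither does a non-best policy with front index $u$, whose last entry is at most $q_m(u)-\eta$. So each missing best policy loses a whole column.

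For (b), take $z = \eta$. The entries of any point in a column sum to more than $\Sigma - m\eta$. No non-best policy dominates such a point. The points of this kind that one best policy dominates lie in a cube of side $m\eta$. The columns have total volume $Kh^{m-1}\eta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $R(C) \ge R(2) \ge HK^{-m/(m-1)}$, so it remains to show that $R(C) \gtrsim \eta$. Let $a_0 = (24m)^{-(m-1)}$, so that $Kh^{m-1} \ge a_0$. Fix a small $\zeta > 0$. There are finitely many sets and environments, so we can take $B$ large enough that every regret is within $\zeta$ of its limit.

\emph{Case 1: $\eta \le h$.} Fix any $w$, and let $E$ be the event that $\hat S$ contains more than $K/2$ safe policies. By Lemma~\ref{lem:loss}(a), the regret is at least $a_0\eta/2 - \zeta$ off $E$ in the null environment, and on $E$ in environment $w$. By \eqref{eq:tv}, $P_0(E^c) + P_w(E) \ge 7/8$, so one of the two probabilities exceeds $\delta$. Thus $R(C) \ge a_0\eta/2 - \zeta$.

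\emph{Case 2: $\eta > h$.} Let $k_w$ be the number of policies in $\hat S$ with search index $w$, and let $Z = \sum_w k_w$. In the null environment, at least $Z$ best policies are missing. By Lemma~\ref{lem:loss}(a), the regret against $S_* \subseteq \Pi_2$ is at least $Zh^m - \zeta$. Hence $Z \le (R(2)+\zeta)/h^m$ with probability at least $3/4$. Since $Z$ is an integer, we can drop $\zeta$ when it is small enough. Also $Z \le K$. So the event
\begin{align*}
  E = \{Z \le (24m)^m H\}
\end{align*}
has $P_0(E) \ge 3/4$.

Let $k_0 = a_0\eta/(2(m\eta)^m)$ and $c_2 = 2(24m^2)^m/a_0$. On $E$, the number of indices $w$ with $k_w \ge k_0$ is at most
\begin{align*}
  \frac{(24m)^m H}{k_0} = c_2c_0^{m-1}H\rho^{m-1} \le c_2c_0^{m-1}(4DJ)^D \le \frac{J^D}{8}\,,
\end{align*}
where the last step holds for a small enough constant $c_0$. By averaging over $w \in [J]^D$, some $w$ has $P_0(E \text{ and } k_w \ge k_0) \le 1/8$. Then $P_0(k_w < k_0) \ge 5/8$, and \eqref{eq:tv} gives $P_w(k_w < k_0) \ge 1/2 > \delta$. When $k_w < k_0$, Lemma~\ref{lem:loss}(b) shows that the regret in environment $w$ is at least $a_0\eta/2 - \zeta$. Again $R(C) \ge a_0\eta/2 - \zeta$.

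Letting $\zeta \to 0$ completes the proof.
\end{proof}

The proof compares only to $S_*$, which is the optimal set when $B$ is large. So the lower bound also applies to guarantees that refer only to the optimal set, as in \citet{alizadeh24}.

\subsection{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together describe every attainable profile up to constants. We assume $n \ge 12d$ and $K \le n^d$ throughout this section. We start with our main question, which is whether the guarantee of pessimism can be improved at no cost.

\begin{corollary}
\label{cor:threshold}
Let $H_* = \min\{K,\ K^{m/(m-1)}/\sqrt n\}$. Some method has profile $O(n^{-1/2} + \rho(n/C,H_*))$, and this profile is $O(R_0)$. Conversely, if a profile satisfies $R(2) \le b/\sqrt n$ for some $b \ge 1$, then $R(C) \gtrsim b^{-1/d}\rho(n/C,H_*)$ for all $C$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper} with $H = H_*$. For the second, Theorem~\ref{thm:lower} has $H \le bH_*$, and we apply \eqref{eq:scaling}.
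\end{proof}

When $K \le n^{(m-1)/(2m)}$, we have $H_* \le 1$ and $\rho(n/C,H_*) = R_0(C)$. So a method that matches pessimism on well-covered sets cannot beat it at any coverage level. When $K \gg n^{(m-1)/(2m)}$, we have $H_* \gg 1$. Then hedged pessimism keeps the whole guarantee $O(R_0)$, and it also has regret $O(n^{-1/2} + H_*^{-1/d})$ against sets with arbitrarily poor coverage. For instance, if $m = 2$ and $K = n^{1/3}$, this regret is $O(n^{-1/(6d)})$, while $R_0(C) = 1$ for $C \ge n$.

This gap is not a weakness of the analysis of pessimism. A policy that is dominated under $L$ adds nothing to the pessimistic objective, and we show next that such policies must be returned.

\begin{proposition}
\label{prop:dominated}
Suppose that a method computes a function $L$ from the data, and never returns a policy if another one has a larger $L$ in every objective. Suppose that in every instance, with probability at least $1-\delta$, $L \le V$ on $\Pi$ and $L \ge V - (b/\sqrt n)\one$ on $\Pi_2$. Then any profile of the method satisfies $R(C) \gtrsim R_0(C)$ whenever $\min\{C,n\} > (b/c_0)^2$, regardless of $K$.
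\end{proposition}
\begin{proof}
Use the instance in Section~\ref{sec:lower} with $H = 0$. Then $J = 1$ and $\eta = c_0R_0(C) > b/\sqrt n$. In the null environment, for large $B$ and with probability at least $3/4$, each risky policy has a smaller $L$ in every objective than the safe policy with the same front index. By \eqref{eq:tv}, no risky policy is returned with probability at least $5/8$ in the alternative environment. Lemma~\ref{lem:loss} with $k = 0$ then gives regret at least $a_0\eta - \zeta$.
\end{proof}

Now suppose that only one coverage level matters and that it is known.

\begin{corollary}
\label{cor:minimax}
For each $C \ge 2$, the infimum of $R(C)$ over all attainable profiles is $\Theta(\rho(n/C,K))$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and $H \le K$. For the upper bound, let $N = n/C$. If $N \ge K^{2/(m-1)}$, then $R_0(C) = \rho(N,K)$ by \eqref{eq:regimes}. Otherwise $\rho(N,K) \ge \rho(K^{2/(m-1)},K) = K^{-1/(m-1)}$, and so $R_K(C) \le 2\rho(N,K)$.
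\end{proof}

The bound of \citet{alizadeh24} grows with $K$. The minimax regret does not. It equals $N^{-1/2}$ up to $K = N^{(m-1)/2}$, then $(KN^D)^{-1/(d+D)}$ up to $K = N^d$, and then $K^{-1/d}$. It falls below $N^{-1/2}$ even though the comparator also has $K$ policies.

The two cases in the last proof use different methods. In general, no single method can do the work of both.

\begin{corollary}
\label{cor:price}
Let $\Lambda = \inf_R \sup_{C \ge 2} R(C)/\rho(n/C,K)$, where the infimum is over attainable profiles. Let $\chi = \max\{1,\ \sqrt n\,K^{-1/(m-1)}\}$. Then
\begin{align*}
  \Lambda \asymp \min\{K^{1/d},\ \chi^{1/(d+1)}\}\,.
\end{align*}
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, we may restrict to $R = R_H$. We divide its two terms by $\rho(n/C,K)$ and maximize over $C$.

The second term gives $(K/\max\{H,1\})^{1/d} \ge 1$. This is an upper bound by \eqref{eq:scaling}, and it is attained for $C \ge n$. The first term is largest at $C = 2$. If $n/2 \ge K^{2/(m-1)}$, it gives $\Theta(\chi H/K)$. Otherwise it gives at most $1$, and $\chi \le \sqrt 2$. In both cases, the supremum is of order
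\begin{align*}
  \chi H/K + (K/\max\{H,1\})^{1/d}\,.
\end{align*}
Among $H \le 1$, the minimum is $K^{1/d}$. For $H \ge 1$, the expression is at least $\chi^{1/(d+1)}$. It is twice this at $H = K\chi^{-d/(d+1)}$, which is at least $1$ exactly when $\chi^{1/(d+1)} \le K^{1/d}$.
\end{proof}

For $K = 1$, we recover the familiar fact that adapting to coverage is free. For $1 \ll K \ll n^{(m-1)/2}$, every method is suboptimal at some coverage level by an unbounded factor.

\section{Related Work}

The closest work is \citet{alizadeh24}. The model, the softmax class, and step 1 of our method are theirs, and the first half of the proof of Theorem~\ref{thm:upper} is their pessimism argument. They prove only upper bounds. We are not aware of an earlier trade-off between coverage levels for lists of policies, or of an earlier minimax rate for this problem that decreases with $K$.

Pessimism with one returned policy is well studied \citep{swaminathan15,jin21,jin22,gabbianelli24}. \citet{rashidinejad21} and \citet{li22} show that it is adaptively minimax optimal in tabular and linear contextual bandits. Corollary~\ref{cor:price} shows that for lists this property can be unattainable by any method. \citet{xiao21} show that no single-policy method is instance optimal, and justify pessimism by a weighted minimax criterion. \citet{sentenac25} balance pessimism against optimism when offline data are followed by online rounds. There the scarce resource is the horizon. In our problem it is the list size.

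The idea of characterizing all attainable guarantees at once comes from \citet{lattimore15}, who did so for the regret against different arms of a bandit. \citet{hadiji19} found a polynomial cost of adapting to smoothness in continuous bandits. Our lower bound follows the pattern of these works and of \citet{brown96}, where doing well in a null environment restricts behavior in nearby ones.

In MOO, \citet{zhang24} bounds the hypervolume lost by covering a known front with $K$ points, and proves a lower bound of order $K^{-1/(m-1)}$. \citet{gutowski26} study hypervolume regret for slates of arms in an online bandit. Neither work involves logged data or coverage. List learning \citep{charikar23} also benefits from several guesses, but it predicts a list of labels for each input, while we return a list of whole policies.

\section{Conclusions}

We characterize the coverage-dependent guarantees of off-policy hypervolume maximization over softmax classes, up to constants. Pessimism is the endpoint of a one-parameter family. Its guarantee cannot be improved for free until the list has about $n^{(m-1)/(2m)}$ policies, and it can be afterwards.

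Our results have several limitations. They are for fixed $2 \le m \le d$, the constants can grow exponentially with $m$ and $d$, and the gains from hedging are modest when $d$ is large. We make no claim about computational efficiency. The lower bound uses parameters of large norm, and applies to methods that return policies from the class. Finding the frontier for bounded parameters, or for methods that may return arbitrary policies, remains open.

\appendix

\section{Proofs for Off-Policy Estimation}
\label{app:estimation}

We bound the difference between two softmax policies by a measure of the hyperplanes that separate their parameters. We then cut the parameter space into cells that few hyperplanes cross.

Let $\sep(\pi,\pi')$ be the set of affine hyperplanes in $\mathbb{R}^d$ that have the parameters of $\pi$ and $\pi'$ strictly on opposite sides. For $Q \subseteq \Pi$, let $\cross(Q) = \bigcup_{\pi,\pi' \in Q} \sep(\pi,\pi')$. We denote the total mass of a measure $\nu$ by $|\nu|$.

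\subsection{Softmax Policies and Hyperplanes}

\begin{lemma}
\label{lem:hyperplanes}
For any $t$, $a$, and $\lambda \ge 1$, there is a measure $\nu_{t,a,\lambda}$ on hyperplanes, of mass at most $2\bar A$, such that $f(\pi) = \min\{1,\ \lambda\pi(a \mid x_t)\}$ satisfies $|f(\pi) - f(\pi')| \le \nu_{t,a,\lambda}(\sep(\pi,\pi'))$ for all $\pi,\pi' \in \Pi$.
\end{lemma}
\begin{proof}
For $a' \ne a$, let $z_{a'}(\theta) = (\phi(x_t,a') - \phi(x_t,a))^\top\theta$. Then $f = \min\{1,\lambda/Z\}$ with $Z = 1 + \sum_{a' \ne a} e^{z_{a'}}$. The derivative of $f$ in $z_{a'}$ is zero where $Z < \lambda$. Where $Z > \lambda$, its magnitude is
\begin{align*}
  \frac{\lambda e^{z_{a'}}}{Z^2} \le \frac{\lambda e^{z_{a'}}}{\max\{\lambda,\ e^{z_{a'}}\}^2} = e^{-|z_{a'} - \log\lambda|}\,.
\end{align*}
Changing one $z_{a'}$ at a time gives
\begin{align*}
  |f(\pi) - f(\pi')| \le \sum_{a' \ne a} \left|\int_{z_{a'}(\theta)}^{z_{a'}(\theta')} e^{-|s - \log\lambda|}\,\mathrm{d}s\right|.
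\end{align*}
For each $a'$ with $z_{a'} \not\equiv 0$, put the density $e^{-|s-\log\lambda|}$, which has mass $2$, on the hyperplanes $\{\theta : z_{a'}(\theta) = s\}$. Let $\nu_{t,a,\lambda}$ be the sum of these measures. The right-hand side above is then $\nu_{t,a,\lambda}(\sep(\pi,\pi'))$.
\end{proof}

We use the weighted \emph{cutting lemma} \citep{chazelle90,matousek91}. It states that for any finite weighted set of hyperplanes in $\mathbb{R}^d$ and any $\tau \in (0,1]$, the space can be covered by $O(\tau^{-d})$ closed, full-dimensional, possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex carry at most a fraction $\tau$ of the total weight.

\begin{lemma}
\label{lem:cutting}
Let $\nu$ be a finite measure on hyperplanes and $\tau \in (0,1]$. Any subset of $\Pi$ has a partition into $O(\tau^{-d})$ cells $Q$ with $\nu(\cross(Q)) \le \tau|\nu|$. The same holds for two measures simultaneously.
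\end{lemma}
\begin{proof}
Group the hyperplanes by how they split the finite set $\Theta$, and move the mass of each group to one of its members. This does not change $\nu(\cross(Q))$ for any $Q$. Apply the cutting lemma and assign each policy to one simplex that contains its parameter. A hyperplane that strictly separates two points of a simplex meets its interior, which gives the first claim. For two measures, normalize each nonzero one to mass $1$, add them, and use $\tau/2$.
\end{proof}

\subsection{Fluctuations of the IPS Estimator}

Fix $C \ge 2$. Let $b_{t,a} = \min\{C,\ 1/\pi_0(a \mid x_t)\}$ and $\lambda_{t,a} = 1/(b_{t,a}\pi_0(a \mid x_t)) \ge 1$. Let $f_{t,a}$ and $\nu_{t,a}$ be the function and the measure in Lemma~\ref{lem:hyperplanes} for $\lambda = \lambda_{t,a}$. A policy $\pi \in \Pi_C$ has propensity ratios at most $b_{t,a}$, and hence
\begin{align*}
  \frac{\pi(a \mid x_t)}{\pi_0(a \mid x_t)} = b_{t,a}f_{t,a}(\pi)\,.
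\end{align*}
Define $\nu_C = n^{-2}\sum_{t,a} \pi_0(a \mid x_t)\,b_{t,a}^2\,\nu_{t,a}$. By the definition of $\omega_C$,
\begin{align}
  \frac{1}{n^2}\sum_{t,a} \pi_0(a \mid x_t)\,b_{t,a}^2 = \frac{4\bar A\,\omega_C C}{n}\,, \qquad \text{and so} \qquad |\nu_C| \lesssim \frac{\omega_C C}{n}\,.
  \label{eq:mass}
\end{align}

\begin{lemma}
\label{lem:chaining}
Every nonempty $Q \subseteq \Pi_C$ satisfies $\E[W_Q^2] \lesssim \nu_C(\cross(Q))$.
\end{lemma}
\begin{proof}
Since $m$ is a constant, it suffices to treat one objective $i$. Let $\sigma_t$ be independent random signs and
\begin{align*}
  X(\pi) = \frac1n \sum_{t=1}^n \sigma_t Y_{t,i}\,b_{t,A_t} f_{t,A_t}(\pi)\,.
\end{align*}
By symmetrization, $\E\max_{\pi,\pi' \in Q} |\xi_i(\pi) - \xi_i(\pi')|^2 \le 4\,\E\max_{\pi,\pi' \in Q} |X(\pi) - X(\pi')|^2$.

Condition on the data and let $\hat\nu = n^{-2}\sum_t b_{t,A_t}^2\nu_{t,A_t}$. The increments of $X$ are sub-Gaussian with respect to the pseudometric
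\begin{align*}
  \mathrm{dist}(\pi,\pi')^2 = \frac{1}{n^2}\sum_{t=1}^n b_{t,A_t}^2\big(f_{t,A_t}(\pi) - f_{t,A_t}(\pi')\big)^2 \le \hat\nu(\sep(\pi,\pi'))\,.
\end{align*}
The inequality uses $f_{t,a} \in [0,1]$ and Lemma~\ref{lem:hyperplanes}. Let $v = \hat\nu(\cross(Q))$, so that $Q$ has diameter at most $\sqrt v$. Apply Lemma~\ref{lem:cutting} with $\tau = s^2$ to the restriction of $\hat\nu$ to $\cross(Q)$. It shows that the covering numbers of $Q$ satisfy $\mathcal{N}(s\sqrt v) \lesssim s^{-2d}$ for $s \in (0,1]$. Dudley's entropy bound \citep[Corollary 2.2.5]{vaart96} now gives
\begin{align*}
  \Big(\E_\sigma \max_{\pi,\pi' \in Q} |X(\pi) - X(\pi')|^2\Big)^{1/2} \lesssim \int_0^{\sqrt v} \sqrt{\log(1+\mathcal{N}(s))}\,\mathrm{d}s \lesssim \sqrt v\,.
\end{align*}
Finally, $\E[v] = \nu_C(\cross(Q))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
For one fixed $\pi \in \Pi_C$, the variance of $\xi_i(\pi)$ is at most the first sum in \eqref{eq:mass}. Combining this with Lemma~\ref{lem:chaining} for $Q = \Pi_C$ gives $\E\max_{\pi \in \Pi_C}\|\xi(\pi)\|_\infty^2 \lesssim \omega_C C/n$. Every $\pi$ lies in $\Pi_C$ for a dyadic $C \le 2C_\pi$. So by \eqref{eq:omega},
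\begin{align*}
  \E\max_{\pi \in \Pi} \frac{n\|\xi(\pi)\|_\infty^2}{C_\pi} \lesssim \sum_{C \text{ dyadic}} \omega_C \le 1\,.
\end{align*}
The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $\bar\nu = n^{-1}\sum_{t,a}\nu_{t,a,1}$, which has mass at most $2\bar A^2$. By Lemma~\ref{lem:hyperplanes} with $\lambda = 1$, we have $\|V(\pi) - V(\pi')\|_\infty \le \bar\nu(\sep(\pi,\pi'))$ for any reward distributions. For (a), apply Lemma~\ref{lem:cutting} to $\bar\nu$. For (b), apply it to both $\bar\nu$ and $\nu_C$, and then use Lemma~\ref{lem:chaining} and \eqref{eq:mass}.
\end{proof}

\section{Proofs for Hypervolume Optimization}
\label{app:optimization}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) For $i = 0,\dots,m$, let $\mathcal{Y}_i$ be the set of $y \in [0,1]^m$ such that $S$ dominates $y + s(\mathbf{e}_1 + \dots + \mathbf{e}_i)$. These sets are nested. Each line parallel to axis $i$ meets $\mathcal{Y}_{i-1} \setminus \mathcal{Y}_i$ in an interval of length at most $s$. Therefore $\mathcal{Y}_0 \setminus \mathcal{Y}_m$ has volume at most $ms$.

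(b) Divide the range of each of the first $m-1$ entries into $g$ equal intervals. From each nonempty box of the resulting grid, keep a policy with the largest last entry.

(c) Suppose that a deletion is made when $\ell$ policies remain. Then $k \ge 1$ and $\ell > K-k \ge K/2 \ge 1$. Apply (b) to these policies with $g = \lfloor (\ell/2)^{1/(m-1)} \rfloor \ge 1$. We get a subset $T$ of size at most $\ell/2$, which by (a) misses at most $m/g$ of their hypervolume. Each of the at least $\ell/2$ policies outside $T$ has a region that it alone dominates. These regions are disjoint and $T$ misses all of them. So one has volume at most $2m/(g\ell) \lesssim K^{-m/(m-1)}$. There are at most $k$ deletions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
The net has $O(G)$ policies. Its guarantee follows from Lemmas~\ref{lem:cells}(a) and~\ref{lem:geometry}(a). It remains to analyze the local fronts.

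\emph{Size.} Consider a level $C$ in \eqref{eq:hedge}. The conditions $N^{(m-1)/2} < G < N^d$ imply $1/N < \epsilon_C < N^{-1/2}$. Together with the definition of $\epsilon_C$, this gives
\begin{align}
  \epsilon_C < N\epsilon_C^2 < 1\,, \qquad G = (N\epsilon_C^2)^{-D}\epsilon_C^{-(m-1)}\,.
  \label{eq:identity}
\end{align}
Since $\omega_C \le 1$, we have $\tau_C \ge N\epsilon_C^2 > \epsilon_C$, and so $g_C \le 2\tau_C/\epsilon_C$. The number of policies taken at level $C$ is thus of order at most
\begin{align*}
  \tau_C^{-d}(\tau_C/\epsilon_C)^{m-1} = \tau_C^{-D}\epsilon_C^{-(m-1)} \le \epsilon_C^{-(m-1)} + \omega_C^D G\,.
\end{align*}
By \eqref{eq:omega} and $D \ge 1$, the second terms sum to at most $G$ over all levels. By \eqref{eq:identity}, each first term is less than $G$. The first terms also form a geometric sequence with ratio $2^{-D(m-1)/(d+D)} < 1$. So they sum to $O(G)$.

\emph{One policy.} Let $\pi \in \Pi_C$ lie in cell $Q$. By Lemma~\ref{lem:cells}(b), $\E[W_Q^2] \lesssim \tau_C\omega_C/N \le \epsilon_C^2$. Each entry of $\hat V$ varies by at most $O(\tau_C) + W_Q$ on $Q$. So some $\pi' \in T_G \cap Q$ has $\hat V(\pi') \ge \hat V(\pi) - (O(\epsilon_C) + W_Q)\one$. Passing from $\hat V$ to $V$ costs another $W_Q$. Therefore
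\begin{align*}
  V(\pi') \ge V(\pi) - \Gamma_\pi\one\,, \qquad \text{where } \Gamma_\pi = O(\epsilon_C) + 2W_Q \text{ and } \E[\Gamma_\pi^2] \le c_3\epsilon_C^2
\end{align*}
for a constant $c_3$.

\emph{Hypervolume.} We average over points $y$, which avoids a union bound over cells. For $y$ dominated by $S$ under $V$, let $s(y) = \max_{\pi \in S}\min_i (V_i(\pi) - y_i) \ge 0$, and let $\pi_y$ be a maximizer. Neither depends on the data. If $T_G$ does not dominate $y$, then $\Gamma_{\pi_y} > s(y)$. This has probability at most $\psi(y) = \min\{1,\ c_3\epsilon_C^2/s(y)^2\}$. By Lemma~\ref{lem:geometry}(a), the points with $s(y) < s$ have volume at most $ms$. So the expected volume that $S$ dominates and $T_G$ does not is at most
\begin{align*}
  \int \psi(y)\,\mathrm{d}y \le \int_0^1 m\epsilon_C\sqrt{c_3/z}\,\mathrm{d}z = 2m\sqrt{c_3}\,\epsilon_C\,.
\end{align*}
Markov's inequality completes the proof.
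\end{proof}

\end{document}
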